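# Empirical Relative Value Iteration without Contraction: Convergence and Optimal Sample Sizes for Average-cost MDPs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Empirical relative value iteration (ERVI) solves an average-cost Markov decision process by using sample averages in place of expectations. It is known to converge when the Bellman operator is a one-step contraction in the span seminorm. We remove this hypothesis: in any finite MDP, ERVI converges in probability to a given function from every starting point if and only if exact relative value iteration does. With a lazy simulator, it approaches the solution set of every weakly communicating MDP. We determine the worst-case number of samples that it needs per iteration up to an absolute constant. We also show that a recentered variant attains the minimax total sample size at high accuracy.**

## I. Introduction

Relative value iteration (RVI) is a standard method for average-cost Markov decision processes (MDPs) [1]. Each iteration computes an expectation for every state-action pair, which is not possible when only a simulator is available. Haskell, Jain and Kalathil [2] analyzed discounted dynamic programming with fresh sample averages in place of these expectations.

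Gupta, Jain and Glynn [3] carried this idea to the average-cost case. Their main theorem states that ERVI with a projection step converges in probability if the MDP is unichain and the Bellman operator contracts the span by a factor $\alpha<1$. With $S$ states and $A$ actions, their bound for accuracy $\epsilon$ and confidence $1-\delta$ is of order $(1-\alpha)^{-4}\epsilon^{-2}\log(SA/\delta)$ samples per iteration. They later removed the projection but kept the contraction [4]. Their hypothesis requires any two next-state distributions to overlap, which already fails for a simple queue.

Other algorithms are understood under weaker hypotheses. RVI Q-learning, which uses vanishing step sizes, converges in weakly communicating MDPs [5] and has finite-time guarantees there [6], [7]. For estimating the value function in span, the best bounds we know concern unichain MDPs. Per state-action pair, they are $\tilde O(t_{\rm avg}^3/\epsilon^2)$, with a matching lower bound [8], and $\tilde O((1+D_*)^3/\epsilon^2)$ [9]. Here $t_{\rm avg}$ is an averaging time and $D_*$ is a deviation-matrix norm, both maximized over all policies. For weakly communicating MDPs, the residual bound of [10] and the condition number $\kappa$ of [9] together give $\tilde O(H^2\kappa^2/\epsilon^2)$, where $H$ bounds the span of the solutions.

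In this paper, we replace the contraction hypothesis by the convergence of exact RVI, which is also necessary. If exact RVI halves an error of size $\epsilon$ in $\tau$ steps, we show that the worst-case number of samples per iteration is

$$\Theta\Big(\frac{H\tau}{\epsilon^2}\Big(\tau\log A+\log\frac S\delta\Big)\Big).$$

In the setting of [3], both $H$ and $\tau$ are at most $\lceil 1/(1-\alpha)\rceil$, so this saves at least a factor of order $1/(1-\alpha)$. For a recentered variant, the total number of samples is $O(H\kappa^2\epsilon^{-2}\log(SA/\delta))+\tilde O(\kappa^2)$, and no estimator can improve the first term. Since $H\le\kappa\le\min\{t_{\rm avg},1+D_*\}$, this sharpens the bounds quoted from [8], [9] and removes their unichain hypothesis.

The analysis of ERVI has two parts. We first bound exponential moments of the error over a whole block of iterations. We then use nonexpansiveness to dominate the error across blocks by the waiting time in a stable queue. The use of a dominating scalar process goes back to [2], where its drift comes from contraction.

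## II. Average-cost MDPs: Background

### A. Preliminaries

The state space $\mathcal S$ has $S$ elements, each state has at most $A$ actions, and $c(s,a)\in[0,1]$. A simulator produces the next state $f(s,a,W)$, with law $p(\cdot|s,a)$, from a uniform random variable $W$. One *sample* is one draw of $W$, and it gives a next state for every pair. The joint law across pairs is arbitrary, so both common random numbers and independent sampling are covered.

Write $\operatorname{span}(v)=\max v-\min v$ and

$$Pv(s,a)=\sum_j p(j|s,a)v(j),\qquad Tv(s)=\min_a\big(c(s,a)+Pv(s,a)\big).$$

The operator $T$ is monotone and commutes with adding constants. Hence it is nonexpansive in span.

Let $\mathcal V^\star$ be the set of functions $h$ for which $Th-h$ is constant. This constant is the optimal gain $g^\star\in[0,1]$. When $\mathcal V^\star$ is nonempty, define

$$d(v)=\min_{h\in\mathcal V^\star}\operatorname{span}(v-h),\qquad \Delta_h(s,a)=c(s,a)+Ph(s,a)-h(s)-g^\star .$$

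Then $d(Tv)\le d(v)$. Also, $h\in\mathcal V^\star$ exactly when $\min_a\Delta_h(s,a)=0$ for all $s$.

The first assumption below is the one made in [3]. We work with the second.

*Assumption 1:* The MDP is unichain, and
$$\alpha:=1-\min_{(s,a),(s',a')}\sum_j\min\{p(j|s,a),p(j|s',a')\}<1.$$

*Assumption 2:* The set $\mathcal V^\star$ is nonempty, and $H:=\max\{1,\sup_{h\in\mathcal V^\star}\operatorname{span}(h)\}$ is finite.

Under Assumption 1, $T$ is an $\alpha$-contraction in span [1]. The solution $v^\star$ is then unique up to constants, and $d(v)=\operatorname{span}(v-v^\star)$.

### B. Exact Relative Value Iteration

Up to additive constants, the RVI iterates are $T^kv_0$. We say that *RVI converges* if $d(T^kv_0)\to0$ for every $v_0$. Schweitzer and Federgruen [11] characterized this property in terms of the periodicity of optimal policies.

The *lazy* version of an MDP [12] halves the costs and stays at the current state with probability $1/2$. Its Bellman operator is $(I+T)/2$, and it has the same set $\mathcal V^\star$. The following facts are known.

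*Theorem 1 ([1], [5], [13]):* Every weakly communicating MDP satisfies Assumption 2. If $\mathcal V^\star$ is nonempty, then RVI converges for the lazy MDP.

Our bounds use three quantities besides $H$.

1) The *halving time* $\tau(r)$ is the least $m\ge1$ such that $d(v)\le r$ implies $d(T^mv)\le r/2$. We set $\bar\tau=\sup_{0<r\le H}\tau(r)$.

2) The *effective number of actions* at scale $r$ is
$$A_r=\sup_{h\in\mathcal V^\star,\,s}\ \sum_a\exp\big(-(\Delta_h(s,a)/r-1)^+\big)\in[1,A].$$

3) The *condition number* [9] is the least $\kappa\ge1$ such that
$$d(v)\le\kappa\operatorname{span}(Tv-v)\quad\text{for all }v.\tag{1}$$
It is finite in every weakly communicating MDP [6], [9].

Under Assumption 1, $H$ and $\kappa$ are at most $1/(1-\alpha)$, and $\bar\tau\le\lceil1/(1-\alpha)\rceil$. The next lemma is proved in Appendix I. Its second part is a uniform version of the geometric convergence theorem of [14].

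*Lemma 2:* Let Assumption 2 hold.

(a) $H\le\kappa$, and $H\le2\tau(r)$ for every $r>0$.

(b) If RVI converges, then $\bar\tau<\infty$.

## III. Empirical Relative Value Iteration

Given samples $W_1,\dots,W_n$, set

$$\hat P_nv(s,a)=\frac1n\sum_{i=1}^nv(f(s,a,W_i)),\qquad \hat T_nv(s)=\min_a\big(c(s,a)+\hat P_nv(s,a)\big).$$

Every application of these operators uses fresh samples. Each realization of $\hat T_n$ is a Bellman operator, so it is monotone and nonexpansive in span.

---
**Algorithm 1** ERVI

Input: $v_0$, $n$, $K$. Set $\hat v^n_0=v_0$. For $k=0,\dots,K-1$:

1) $\tilde v=\hat T_n\hat v^n_k$.
2) $\hat v^n_{k+1}=\tilde v-\min_s\tilde v(s)$.

---

Our first result identifies when this algorithm converges.

*Theorem 3:* Under Assumption 2, RVI converges if and only if

$$\lim_{n,K\to\infty}\mathbb P\{d(\hat v^n_K)>\epsilon\}=0\quad\text{for all }v_0\text{ and }\epsilon>0.\tag{2}$$

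Moreover, for any finite MDP and any function $v^\star$, the following are equivalent:

(i) $\operatorname{span}(T^kv_0-v^\star)\to0$ for every $v_0$.

(ii) $\operatorname{span}(\hat v^n_K-v^\star)\to0$ in probability as $n,K\to\infty$, for every $v_0$.

The limit is joint in $n$ and $K$, so it implies the iterated limit of [3, Theorem 2]. By Theorem 1, (2) holds for the lazy version of every weakly communicating MDP, even if the original MDP is periodic or has many solutions.

*Remark 1:* Boundedness cannot be dropped from the first assertion. Consider a chain in which state 0 is absorbing with cost $1/2$. States 1 and 2 have costs 0 and 1, and both move to 1 or 2 according to the same fair coin. State 3 has cost $1/2$ and moves to 0 or 1 with equal probability. Exact RVI reaches $\mathcal V^\star$ in two steps.

Under ERVI, $X_k=\hat v_k(1)-\hat v_k(0)$ is a nondegenerate random walk for $k\ge1$. Every solution has $h(3)=(h(0)+h(1))/2$. For odd $n$, the next iterate violates this identity by at least $|X_k|/(2n)-1$. Thus $d(\hat v^n_K)\to\infty$ in probability as $K\to\infty$. □

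The next theorem gives the sample size.

*Theorem 4:* Let Assumption 2 hold. Let $0<\epsilon\le H$ and $0<\delta<1$, and let $\tau\ge\tau(\epsilon)$ be an integer. Suppose that

$$n\ge\frac{2^{13}H\tau}{\epsilon^2}\Big(\tau\log A_\epsilon+\log\frac{4S}{\delta}\Big).\tag{3}$$

(a) For every $v_0$ and every $K\ge\tau(1+4d(v_0)/\epsilon)$, we have $\mathbb P\{d(\hat v^n_K)>\epsilon\}\le\delta$.

(b) If $v_0=0$, $\tau\ge\bar\tau$, and (3) holds with $A$ in place of $A_\epsilon$, then $K\ge\tau(6+4\log(H/\epsilon))$ suffices.

By Lemma 2(b), the long-run error is therefore $O(n^{-1/2})$ in probability whenever (2) holds.

*Remark 2:* Suppose that $v^\star$ is unique up to constants and that each state has only one minimizing action. For small $\epsilon$, $T$ is affine on $\{d\le\epsilon\}$, so $\tau(\epsilon)$ is at most the mixing time $t^\star_{\rm mix}$ of the optimal policy alone. Also $A_\epsilon\to1$ as $\epsilon\to0$. The bound (3) then becomes $O(Ht^\star_{\rm mix}\epsilon^{-2}\log(4S/\delta))$. □

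The term $\tau\log A$ comes from the bias of a minimum of noisy estimates, and ERVI pays for it at every iteration. The following variant avoids this cost. Its parts are known: recentering at a reference function [15], and anchored iteration with recursive sampling [10], which are also combined in [9]. Our contribution here is the bound on its distance to $\mathcal V^\star$.

---
**Algorithm 2** Recentered ERVI

Input: $H\le\kappa$, $\epsilon$, $\delta$. Set $u=0$, $m=\lceil100\kappa\rceil$, $J=\lceil\log_2(H/\epsilon)\rceil$. For $j=J,J-1,\dots,1$:

1) Set $r=2^{j-J}H$ and $L=\log(12j^2SA/\delta)$. Set
$$n_0=\lceil12Lm^2(1+H/r^2)\rceil,\qquad n_t=\lceil128Lm^2(1+\log m)/t\rceil\quad(t\ge1).$$
2) Set $v_0=u$ and $Q_0=c+\hat P_{n_0}u$. Writing $y_t(s)=\min_aQ_t(s,a)$, compute for $t=1,\dots,m$
$$v_t=u+\frac t{t+2}(y_{t-1}-u),\qquad Q_t=Q_{t-1}+\hat P_{n_t}(v_t-v_{t-1}).$$
3) $u\leftarrow v_m-\min_sv_m(s)$.

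---

*Theorem 5:* Let Assumption 2 hold with $\kappa<\infty$, as it does in every weakly communicating MDP. Let $0<\epsilon<H$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 2 ends with $d(u)\le\epsilon$. Its total number of samples is

$$O\Big(\frac{H\kappa^2}{\epsilon^2}\log\frac{2SA}\delta+\kappa^2J\log^2(2\kappa)\log\frac{2SAJ}\delta\Big).$$

The same holds if $H$ and $\kappa$ are replaced by upper bounds satisfying $H\le\kappa$.

The first term dominates for $\epsilon\le\sqrt H$, up to logarithmic factors. Our last result shows that this term and (3) are optimal in the worst case, even within the class considered in [3].

*Theorem 6:* There is an absolute constant $C$ with the following property. Let $S\ge3$, $A\ge1$ and $\tau$ be integers. Let $8\le H\le\tau$, $0<\epsilon\le H/C$ and $0<\delta\le1/C$. Let $\mathcal M$ be the class of simulated MDPs with $S$ states and at most $A$ actions that satisfy Assumption 1, $1/(1-\alpha)\le\tau$ and $\operatorname{span}(v^\star)\le H$.

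(a) For some member of $\mathcal M$, ERVI started at 0 has $\liminf_{K}\mathbb P\{d(\hat v^n_K)>\epsilon\}>\delta$ for every
$$n\le\frac{H\tau}{C\epsilon^2}\Big(\tau\log A+\log\frac S\delta\Big).$$

(b) Suppose an estimator knows the costs and observes $N$ simulated next states for each pair. If its span error is at most $\epsilon$ with probability at least $1-\delta$ throughout $\mathcal M$, then
$$N\ge\frac{H\tau^2}{C\epsilon^2}\log\frac{SA}\delta .$$

## IV. Convergence Analysis of ERVI

Additive constants do not affect $d$, so we omit Step 2 of Algorithm 1. We write $\hat T^m_n$ for a composition of $m$ independent empirical operators.

### A. Error over a Block of Iterations

The following estimate plays the role of the total-variance bounds in [16], [17].

*Lemma 7:* Let $0<r\le H\le2\tau$, $1\le m\le2\tau$, $n\ge512H\tau/r^2$ and $d(v)\le r$. Put $\theta=r/(256H\tau)$ and $\xi=\operatorname{span}(\hat T^m_nv-T^mv)$. Then

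$$\mathbb E\exp\Big(\frac{n\theta}2\Big(\xi-\frac r4\Big)\Big)\le 2SA_r^{2\tau}\exp\Big(-\frac{nr^2}{2^{12}H\tau}\Big).\tag{4}$$

*Proof:* Subtract $g^\star$ from the costs. Then $|c|\le1$ and $Th=h$ on $\mathcal V^\star$. Take a solution $h$ nearest to $v$, and add constants so that $-H\le h\le0$ and $-r\le v-h\le0$.

Let $w_t=T^tv$ and $\hat w_t=\hat T^t_nv$. Monotonicity gives $-r\le w_t-h\le0$. Hence $-2H\le w_t\le0$, and

$$G_t(s,a):=c(s,a)+Pw_t(s,a)-w_{t+1}(s)\ge(\Delta_h(s,a)-r)^+.$$

Since $n\theta/2\ge1/r$, it follows that

$$\sum_ae^{-n\theta G_t(s,a)/2}\le A_r.\tag{5}$$

Fix $\lambda\in\{\theta,-\theta\}$, and note that $|\lambda w_t|\le1/2$. Write $\|X\|_n=(\mathbb E|X|^n)^{1/n}$. We claim that, for all $s$ and $t$,

$$\|e^{\lambda\hat w_t(s)}\|_n\le C_t\,(1+\lambda w_t(s)),\qquad C_t=A_r^{t/n}e^{4\theta^2H(H+t)}.\tag{6}$$

For $t=0$, this follows from $e^x\le(1+x)e^{x^2}$ for $|x|\le1/2$.

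Assume (6) at time $t$, and fix $(s,a)$. Abbreviate $c=c(s,a)$, $G=G_t(s,a)$ and $y=1+\lambda w_{t+1}(s)\in[1/2,3/2]$. Let $\hat Q_a=c+\hat P_n\hat w_t(s,a)$. The new samples are independent of $\hat w_t$, so

$$\mathbb E\big[e^{n\lambda\hat Q_a}\,\big|\,\hat w_t\big]=e^{n\lambda c}\Big(\sum_jp(j|s,a)e^{\lambda\hat w_t(j)}\Big)^n.$$

Minkowski's inequality, (6) and $1+x\le e^x$ give

$$\begin{aligned}\|e^{\lambda\hat Q_a}\|_n&\le C_te^{\lambda c}\big(1+\lambda Pw_t(s,a)\big)=C_te^{\lambda c}\big(y+\lambda(G-c)\big)\\&\le C_t\,y\exp\Big(\frac{\lambda^2c\,w_{t+1}(s)}y+\frac{\lambda G}y\Big)\le C_t\,y\exp\Big(4\theta^2H+\frac{\lambda G}y\Big).\end{aligned}$$

If $\lambda=\theta$, use $\hat w_{t+1}(s)\le\hat Q_a$ for an action with $G=0$. If $\lambda=-\theta$, use $e^{n\lambda\hat w_{t+1}(s)}\le\sum_ae^{n\lambda\hat Q_a}$, the bound $\lambda G/y\le-\theta G/2$, and (5). In both cases (6) follows at time $t+1$.

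Since $1+\lambda w_m\le e^{\lambda w_m}$ and $H+m\le4\tau$, (6) yields

$$\mathbb E\,e^{\pm n\theta(\hat w_m(s)-w_m(s))}\le A_r^{2\tau}e^{16n\theta^2H\tau}.$$

Now $\xi/2\le\|\hat w_m-w_m\|_\infty$. Summing over states and signs bounds the left side of (4) by $2SA_r^{2\tau}\exp(16n\theta^2H\tau-n\theta r/8)$. This equals the right side. ∎

### B. Domination by a Queue

Lemma 7 applies only near $\mathcal V^\star$, while the iterates can be arbitrarily far away. We therefore apply it to an auxiliary point driven by the same samples.

*Proof of Theorem 4:* Lemma 2(a) gives $H\le2\tau$. By (3), Lemma 7 applies with $r=\epsilon$, and the right side of (4) is at most $\rho:=\delta/8$.

(a) Split the $K$ iterations into $J=\lfloor K/\tau\rfloor$ blocks with lengths in $[\tau,2\tau]$. Let $x_j$ be the iterate after $j$ blocks, and set $Y_j=(d(x_j)-\epsilon)^+$. On the segment from $x_j$ to a nearest solution, choose $x'_j$ with

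$$\operatorname{span}(x_j-x'_j)=Y_j,\qquad d(x'_j)\le\epsilon .$$

The iterates take finitely many values, so this choice is measurable.

Let $\hat T^m_n$ be the operator of the next block, and put $\xi_j=\operatorname{span}(\hat T^m_nx'_j-T^mx'_j)$. Nonexpansiveness and $m\ge\tau(\epsilon)$ give

$$d(x_{j+1})\le\operatorname{span}(\hat T^m_nx_j-\hat T^m_nx'_j)+\xi_j+d(T^mx'_j)\le Y_j+\xi_j+\frac\epsilon2.$$

Therefore

$$Y_{j+1}\le\Big(Y_j+\xi_j-\frac\epsilon2\Big)^+.\tag{7}$$

This is Lindley's waiting-time recursion [18], with an inequality in place of equality.

The condition on $K$ implies $Y_0\le J\epsilon/4$. Unrolling (7), we see that $Y_J>0$ forces

$$\sum_{j=J-i}^{J-1}\Big(\xi_j-\frac\epsilon4\Big)>0\quad\text{for some }1\le i\le J.$$

Lemma 7 holds conditionally on the earlier blocks. By Markov's inequality, the $i$-th of these events has probability at most $\rho^i$. Hence $\mathbb P\{Y_J>0\}\le\rho/(1-\rho)\le\delta/7$.

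(b) Let $r_j=(3/4)^jH$, and let $I$ be the first index with $r_I\le\epsilon$. Then $I\le1+4\log(H/\epsilon)$ and $d(0)\le r_0$.

For $j<I$, a block of length $\tau$ that starts with $d\le r_j$ ends with $d\le r_{j+1}$, unless $\xi>r_j/4$. By (4), this exception has probability at most $\rho^{(r_j/\epsilon)^2}$. These probabilities sum to at most $\sum_{i\ge0}\rho^{(16/9)^i}\le\delta/4$.

Outside these events, $d\le\epsilon$ after $I\tau$ iterations. At least $5\tau$ iterations remain, and the proof of (a) adds a failure probability of at most $\delta/7$. ∎

*Proof of Theorem 3:* If RVI converges, then $\bar\tau<\infty$ by Lemma 2(b). The conditions on $n$ and $K$ in Theorem 4(a) do not involve each other, so (2) follows.

Conversely, (2) gives $\mathbb P\{d(\hat v^n_K)>\epsilon\}\le1/2$ for all large $n$ and $K$. For fixed $K$, the law of large numbers and nonexpansiveness give $\operatorname{span}(\hat v^n_K-T^Kv_0)\to0$ in probability as $n\to\infty$. Hence $d(T^Kv_0)\le\epsilon$ for all large $K$.

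The same argument with $\operatorname{span}(\cdot-v^\star)$ in place of $d$ shows that (ii) implies (i). Finally, (i) and the continuity of $T$ imply that $\mathcal V^\star$ consists of the translates of $v^\star$. Assumption 2 then holds, and (2) is (ii). ∎

## V. Convergence Analysis of Recentered ERVI

Applying (1) directly to the sampling error would give $H^2$ in place of $H$ in Theorem 5. We will instead bound most of that error by $P\psi-\psi$ for a small function $\psi$. The next lemma, a form of Perron's method of sub- and supersolutions, shows that $\kappa$ does not amplify such a term.

*Lemma 8:* Suppose that $0\le\psi\le b$, $\zeta\ge0$, and

$$T(w+\psi)\ge w+\psi+g^\star-\zeta,\qquad T(w-\psi)\le w-\psi+g^\star+\zeta.$$

Then $d(w)\le2\kappa\zeta+2b$.

*Proof:* Put $\underline w=w+\psi-b$ and $\overline w=w-\psi+b$, so that $\underline w\le w\le\overline w$. By Brouwer's theorem, the map $z\mapsto\max\{\underline w,\min\{\overline w,Tz-g^\star\}\}$ has a fixed point $z$ between $\underline w$ and $\overline w$.

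If $Tz(s)-g^\star>z(s)$, then $z(s)=\overline w(s)$, and so
$$Tz(s)-g^\star\le T\overline w(s)-g^\star\le z(s)+\zeta.$$
Symmetrically, $Tz(s)-g^\star\ge z(s)-\zeta$ for every $s$. Thus $\operatorname{span}(Tz-z)\le2\zeta$. The claim follows from (1) and $\|z-w\|_\infty\le b$. ∎

*Lemma 9:* If round $j$ of Algorithm 2 starts with $d(u)\le r$, then $d(v_m)\le r/2$ with probability at least $1-\delta/(2j^2)$.

*Proof:* Subtract $g^\star$ from the costs, which changes the iterates only by constants. Choose $h\in\mathcal V^\star$ with $\|u-h\|_\infty\le r/2$. Set

$$\eta=\frac rm\le1,\qquad\theta=\frac\eta{4H},\qquad\psi=\theta\,(h-\min h)^2\le\frac r{400}.$$

1) *The first batch.* Let $V(s,a)$ be the variance of $h$ under $p(\cdot|s,a)$. With $\tilde h=h-\min h\in[0,H]$, we have $P\tilde h(s,a)\ge\tilde h(s)-1$. Hence $\tilde h(s)^2-(P\tilde h(s,a))^2\le2H$, and

$$\theta V(s,a)\le P\psi(s,a)-\psi(s)+\eta/2.$$

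Apply Bernstein's inequality to $h$ and Hoeffding's inequality to $u-h$ [19]. Except with probability $4SAe^{-L}$, every pair satisfies

$$|Q_0-c-Pu|\le\sqrt{\frac{2VL}{n_0}}+\frac{HL}{n_0}+r\sqrt{\frac L{2n_0}}\le\theta V+\frac{3HL}{\eta n_0}+r\sqrt{\frac L{2n_0}}.$$

The last two terms are each at most $\eta/4$. Therefore

$$|Q_0-c-Pu|\le P\psi-\psi+\eta.\tag{8}$$

2) *The iterates.* Let $\mathcal E_t$ be the event that $|Q_i-c-Pv_i|\le P\psi-\psi+2\eta$ for all $i\le t$. On this event,

$$T(v_t-\psi)+\psi-2\eta\le y_t\le T(v_t+\psi)-\psi+2\eta.\tag{9}$$

The inequality $|v_t-h|\le r+2t\eta-\psi$ holds at $t=0$. If it holds at $t$, then (9) gives $|y_t-h|\le r+2(t+1)\eta-\psi$. The same bound holds for $v_{t+1}$, a convex combination of $u$ and $y_t$. In particular, $\|y_t-u\|_\infty\le4r$ on $\mathcal E_t$ for $t<m$.

Next, $\|y_t-y_{t-1}\|_\infty\le\|v_t-v_{t-1}\|_\infty$ on every sample path, and

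$$v_{t+1}-v_t=\frac t{t+2}(y_t-y_{t-1})+\frac{2(y_t-u)}{(t+2)(t+3)},$$

where the first term is absent for $t=0$. Since $t(t+3)+(t+2)\le(t+2)^2$, induction gives

$$\|v_t-v_{t-1}\|_\infty\le\frac{8r}{t+2}\quad\text{on }\mathcal E_{t-1},\qquad 1\le t\le m.\tag{10}$$

3) *The later batches.* For each pair, consider the martingale

$$M_t=\sum_{i=1}^t\mathbf 1_{\mathcal E_{i-1}}(\hat P_{n_i}-P)(v_i-v_{i-1}).$$

By (10) and Hoeffding's lemma, its increments are conditionally sub-Gaussian. Their variance parameters sum to at most $\sum_{i\le m}64r^2/(i^2n_i)\le\eta^2/(2L)$. The maximal Azuma inequality gives $\max_{t\le m}|M_t|\le\eta$ for all pairs, except with probability $2SAe^{-L}$.

On $\mathcal E_{t-1}$ we have $Q_t-c-Pv_t=(Q_0-c-Pu)+M_t$. By (8) and induction, $\mathcal E_m$ holds except with probability $6SAe^{-L}=\delta/(2j^2)$.

4) *The output.* On $\mathcal E_m$,

$$\|y_m-v_m\|_\infty=\Big\|y_m-y_{m-1}+\frac{2(y_{m-1}-u)}{m+2}\Big\|_\infty\le16\eta.$$

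By (9), Lemma 8 applies with $w=v_m$, $\zeta=18\eta$ and $b=r/400$. It gives $d(v_m)\le36\kappa r/m+r/200\le r/2$. ∎

*Proof of Theorem 5:* Initially $d(0)\le H$. By Lemma 9, the final error is at most $2^{-J}H\le\epsilon$, except with probability $\sum_j\delta/(2j^2)\le\delta$. Round $j$ has $r>2^{j-1}\epsilon$ and uses $O(L\kappa^2(H/r^2+\log^2(2\kappa)))$ samples. Summing over $j$ gives the stated total. ∎

## VI. Worst-case Performance

We now prove Theorem 6. The mechanism behind the term $\tau\log A$ is the one that makes discounted Q-learning suboptimal in [20].

### A. The Example

Put $\beta=1/\tau$, $q=1/H$ and $M=\lfloor(S-1)/2\rfloor$, so that $\beta\le q\le1/8$. State 0 is absorbing with cost $1/2$. There are $M$ pairs of states $(x_i,y_i)$ with costs $(1,0)$. Each of these states moves to 0 with probability $\beta$, moves to its partner with probability $q$, and otherwise stays. Each $x_i$ has $A$ actions with this same law, and all other states have one action. A leftover state, if any, moves to 0 at cost $1/2$. Different states use independent noise.

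Here $\alpha\le1-\beta$, $v^\star(0)=0$ and $v^\star(x_i)=-v^\star(y_i)=1/(2\beta+4q)$. The MDP therefore belongs to $\mathcal M$. Define $\Sigma_i(v)=v(x_i)+v(y_i)-2v(0)$. Then $\Sigma_i(v^\star)=0$ and

$$|\Sigma_i(v)-\Sigma_i(v')|\le2\operatorname{span}(v-v').\tag{11}$$

### B. Lower Bound for ERVI

*Proof of Theorem 6(a):* Let $b=\lfloor\log_2A\rfloor$. If $b\ge1$, label the actions by words in $\{0,1\}^b$, using every word, and couple them at $x_i$ as follows.

- With probability $\beta$, all actions lead to 0.
- For each $(l,e)\in\{1,\dots,b\}\times\{0,1\}$, with probability $q/b$, the actions whose $l$-th bit is $e$ lead to $y_i$ and the others stay.
- Otherwise, all actions stay.

1) *A linear comparison.* Subtract $1/2$ from all costs and omit the normalization, so that the value at state 0 stays zero. Fix a pair $(x,y)$. At iteration $k$, select an action at $x$ using only that iteration's samples at $x$. By monotonicity, the ERVI iterates on the pair are bounded above by

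$$z_{k+1}=(\tfrac12,-\tfrac12)^\top+R_kz_k,\qquad z_0=0,$$

where the $R_k$ are the resulting independent empirical substochastic matrices.

Let $q_k\ge q$ be the mean fraction of moves from $x$ to $y$. In both cases below, the fraction of moves from $y$ to $x$ has mean $q$, and the fractions of moves to 0 have mean $\beta$. Each of these fractions has variance at most its mean divided by $n$.

The means $U_k=\mathbb E[z_k(x)+z_k(y)]$ and $D_k=\mathbb E[z_k(x)-z_k(y)]$ satisfy

$$D_{k+1}=1+(1-\beta-q-q_k)D_k,\qquad U_{k+1}=(1-\beta)U_k-(q_k-q)D_k.\tag{12}$$

Let $\sigma_k^2$ be the larger of the variances of $z_k(x)$ and $z_k(y)$. Decompose

$$z_{k+1}-\mathbb Ez_{k+1}=R_k(z_k-\mathbb Ez_k)+(R_k-\mathbb ER_k)\mathbb Ez_k.$$

The two terms are uncorrelated. In coordinate $s$, the first has second moment at most $(1-\beta)\sigma_k^2$, by the Cauchy–Schwarz inequality. The second has second moment at most $\frac2n\big(\beta(\mathbb Ez_k(s))^2+q_kD_k^2\big)$. Hence

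$$\sigma_{k+1}^2\le(1-\beta)\sigma_k^2+\frac{\beta U_k^2+3q_kD_k^2}n.\tag{13}$$

Write $\mu=-U_K$. In each of two cases we show that, for some $\Lambda\ge1$ and all large $K$,

$$\mu\ge\frac1{16}\min\Big\{\tau,\sqrt{H\tau\Lambda/n}\Big\},\qquad\sigma_K^2\le\frac{16(\mu^2+H\tau)}n.\tag{14}$$

Since $H\le\tau$, (14) gives $H\tau/n\le256\mu^2$, and so $\sigma_K^2=O(\mu^2)$. Cantelli's inequality then gives an absolute constant $p_0>0$ such that

$$z_K(x)+z_K(y)\le-\mu/2\quad\text{with probability at least }p_0.\tag{15}$$

2) *The case $\Lambda=\tau b$, with $b\ge1$.* Select the action with the most moves to $y$. If $N_{l,e}$ counts the samples of type $(l,e)$, this number of moves is $F=\sum_l\max\{N_{l,0},N_{l,1}\}$. Deleting one sample lowers $F$ by at most 1, and at most $F$ samples have any effect. The Efron–Stein inequality [19] gives $\operatorname{Var}F\le\mathbb EF$, as required.

Let $Z=N_{1,0}-N_{1,1}$ and $\nu=2nq/b$. Then $\mathbb EZ^2=\nu$ and $\mathbb EZ^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|Z|\ge\nu/\sqrt{1+3\nu}$. Thus $q_k=q':=\mathbb EF/n$ satisfies

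$$q'-q=\frac b{2n}\mathbb E|Z|\ge\frac q3\min\big\{1,\sqrt{Hb/n}\big\}.$$

By (12), $D_k\to1/(\beta+q+q')$ and

$$-U_k\to\frac{\tau(q'-q)}{\beta+q+q'}\ge\frac\tau{10}\min\big\{1,\sqrt{Hb/n}\big\}.$$

Since $\lim q'D_k^2\le H$, (13) gives (14).

3) *The case $\Lambda=\log(M/\delta)$.* Select a fixed action, and put $\eta=\min\{1,\sqrt{H\Lambda/(4n\tau)}\}$. Change the sampling law in the last $\tau$ iterations by raising the probability of $x\to y$ to $q(1+\eta)$, at the expense of staying.

By (12), $0\le D_k\le1/(2q)$ throughout, and $U_k=0$ before the change. For large $K$, we also have $D_k\ge1/(4q)$ during the last $\tau$ iterations. Hence $\mu\ge\eta\tau/8$, $|U_k|\le\eta\tau/2\le4\mu$ and $q_kD_k^2\le H$. So (14) and (15) hold under the changed law.

The likelihood ratio of one changed sample has second moment

$$1+q\eta^2+\frac{q^2\eta^2}{1-q-\beta}\le e^{2q\eta^2}.\tag{16}$$

Over all $n\tau$ changed samples, the second moment is at most $\sqrt{M/\delta}$. By the Cauchy–Schwarz inequality, the event in (15) has true probability at least $p_0^2\sqrt{\delta/M}$. The $M$ pairs are independent, so it occurs for some pair with probability at least $1-\exp(-p_0^2\sqrt\delta)$.

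4) *Conclusion.* We have $\tau\log A+\log(S/\delta)=O(\max\{\tau b,\log(M/\delta)\})$. For large $C$, the hypotheses on $n$ and $\epsilon$ therefore give $\mu>4\epsilon$ in one of the two cases. By (11), the event in (15) then implies $d(\hat v^n_K)>\epsilon$. Both $p_0$ and $1-\exp(-p_0^2\sqrt\delta)$ exceed $\delta$ when $\delta\le1/C$. ∎

### C. Lower Bound for All Estimators

*Proof of Theorem 6(b):* Use the same MDP, now with independent noise for all state-action pairs, and call it the null model. Put $\eta=20\epsilon/\tau\le1$. In alternative $(i,a)$, raise $p(y_i|x_i,a)$ to $q(1+\eta)$ at the expense of staying.

Action $a$ is then optimal at $x_i$. By the fixed-point form of (12), the solution $h$ satisfies

$$\Sigma_i(h)=-\frac{\tau q\eta}{\beta+2q+q\eta}\in[-10\epsilon,-5\epsilon],\qquad\operatorname{span}(h)\le\frac H2+5\epsilon\le H.$$

Thus all $MA$ alternatives belong to $\mathcal M$.

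Let $E$ be the event that the estimate $\hat v$ has $\min_i\Sigma_i(\hat v)<-2\epsilon$. By (11), $E$ has probability at most $\delta$ under the null model and at least $1-\delta$ under each alternative.

Under the null model, the $MA$ likelihood ratios are independent and have mean 1. By (16), their second moments are at most $e^{2Nq\eta^2}$. If $\bar Z$ is their average, then

$$1-2\delta\le\mathbb E[(\bar Z-1)\mathbf 1_E]\le\sqrt{\frac{\delta\,(e^{2Nq\eta^2}-1)}{MA}}.$$

For $\delta\le1/4$, this gives $N\ge\dfrac{H\tau^2}{800\epsilon^2}\log\Big(1+\dfrac{MA}{4\delta}\Big)$. Since $M\ge S/4$, the claim follows. ∎

## VII. Conclusion

When the Bellman equation has a nonempty, bounded solution set, ERVI converges exactly when its deterministic counterpart does. Its sample size per iteration is controlled by the span of the solutions, the halving time at the target accuracy, and the number of nearly optimal actions. This bound is tight in the worst case up to a constant. Recentering gives the minimax total sample size for weakly communicating MDPs, but it uses known bounds on $H$ and $\kappa$, and we have not shown it to be optimal for $\epsilon$ much larger than $\sqrt H$. Removing these two restrictions, and treating infinite state spaces, are left for future work.

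## References

[1] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[2] W. B. Haskell, R. Jain, and D. Kalathil, "Empirical dynamic programming," *Math. Oper. Res.*, vol. 41, 2016.

[3] A. Gupta, R. Jain, and P. W. Glynn, "An empirical algorithm for relative value iteration for average-cost MDPs," in *Proc. IEEE CDC*, 2015.

[4] A. Gupta, R. Jain, and P. W. Glynn, "Probabilistic contraction analysis of iterated random operators," arXiv:1804.01195.

[5] Y. Wan, H. Yu, and R. S. Sutton, "On convergence of average-reward Q-learning in weakly communicating Markov decision processes," arXiv:2408.16262.

[6] A. Kar, S. Chandak, R. Singh, and S. Bhatnagar, "$O(1/n)$ convergence rate for RVI Q-learning," arXiv:2611.07676.

[7] A. Kar, S. Chandak, R. Singh, and S. Bhatnagar, "Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs," arXiv:2612.38720.

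[8] Z. Chen, S. Wang, Z. Chen, and N. Si, "Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning," arXiv:2612.46828.

[9] M. Zurek and Y. Chen, "Optimal model-free learning in average-reward MDPs via Bellman sharpness," arXiv:2612.02786.

[10] J. Lee, M. Bravo, and R. Cominetti, "Near-optimal sample complexity for MDPs via anchoring," in *Proc. ICML*, 2025.

[11] P. J. Schweitzer and A. Federgruen, "The asymptotic behavior of undiscounted value iteration in Markov decision problems," *Math. Oper. Res.*, vol. 2, 1977.

[12] P. J. Schweitzer, "Iterative solution of the functional equations of undiscounted Markov renewal programming," *J. Math. Anal. Appl.*, vol. 34, 1971.

[13] S. Ishikawa, "Fixed points and iteration of a nonexpansive mapping in a Banach space," *Proc. Amer. Math. Soc.*, vol. 59, 1976.

[14] P. J. Schweitzer and A. Federgruen, "Geometric convergence of value-iteration in multichain Markov decision problems," *Adv. Appl. Probab.*, vol. 11, 1979.

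[15] M. J. Wainwright, "Variance-reduced Q-learning is minimax optimal," arXiv:1906.04697.

[16] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Mach. Learn.*, vol. 91, 2013.

[17] M. Zurek and Y. Chen, "Span-based optimal sample complexity for weakly communicating and general average reward MDPs," in *Proc. NeurIPS*, 2024.

[18] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, 1952.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[20] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, "Is Q-learning minimax optimal? A tight sample complexity analysis," *Oper. Res.*, vol. 72, 2024.

## APPENDIX I
## THE HALVING TIME AND THE CONDITION NUMBER

Limits in this appendix are taken modulo constants. On that finite-dimensional quotient space the span is a norm, and $\mathcal V^\star$ is compact under Assumption 2.

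*Proof of Lemma 2(a):* The claim is trivial if $H=1$. Otherwise take $h\in\mathcal V^\star$ with span $H$, and let $v=(1+r/H)h$. No solution has span above $H$, so $d(v)=r$. Moreover,

$$Tv=\min_a\Big[\Big(1+\frac rH\Big)(c+Ph)-\frac rHc\Big],$$

and $0\le c\le1$ gives $\operatorname{span}(Tv-v)\le r/H$. By (1), $H\le\kappa$. Nonexpansiveness also gives $d(T^mv)\ge r-mr/H$, so $\tau(r)\ge H/2$. ∎

*Proof of Lemma 2(b):* Suppose that $\bar\tau=\infty$. Then there are $r_j\in(0,H]$ and $v_j$ with

$$d(v_j)\le r_j,\qquad d(T^jv_j)>r_j/2.\tag{17}$$

Since $d(T^kv)$ is nonincreasing in $k$, (17) survives passing to a subsequence and relabeling. We may thus assume that $v_j\to v$. Then

$$r_j/2<d(T^jv)+\operatorname{span}(v_j-v)\to0.$$

Let $h_j$ be a solution nearest to $v_j$, so that $h_j\to v$. After passing to a further subsequence, each ratio $\Delta_{h_j}(s,a)/r_j$ either stays bounded or tends to infinity. Let $\mathcal B$ be the set of pairs for which it stays bounded. Every state has an action in $\mathcal B$, because $\min_a\Delta_{h_j}(s,a)=0$.

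The linear system "$\Delta_h=0$ on $\mathcal B$" is solved by $v$, and $h_j$ solves it up to an error $O(r_j)$. It therefore has an exact solution $h'_j$ within $O(r_j)$ of $h_j$. Outside $\mathcal B$ we still have $\Delta_{h'_j}/r_j\to\infty$. Hence $h'_j\in\mathcal V^\star$ for large $j$.

The functions $x_j=(v_j-h'_j)/r_j$ have span at most some $R$, and we may assume that $x_j\to x$. Define the span-nonexpansive operator $T_{\mathcal B}z(s)=\min_{a:(s,a)\in\mathcal B}Pz(s,a)$, which fixes 0. For large $j$, all gaps outside $\mathcal B$ exceed $Rr_j$. Consequently,

$$T^k(h'_j+r_jz)=h'_j+kg^\star+r_jT_{\mathcal B}^kz\quad\text{for all }k\text{ and all }z\text{ with }\operatorname{span}(z)\le R.\tag{18}$$

Apply (18) with $z=x$ and one fixed large $j$. Since RVI converges, $\operatorname{span}(T_{\mathcal B}^{k+1}x-T_{\mathcal B}^kx)\to0$. Any limit point $y$ of the bounded sequence $T_{\mathcal B}^kx$ is thus fixed by $T_{\mathcal B}$ modulo constants. By nonexpansiveness, $T_{\mathcal B}^kx\to y$.

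By (18), $h'_j+r_jy\in\mathcal V^\star$ for all large $j$. Therefore

$$\frac{d(T^jv_j)}{r_j}\le\operatorname{span}(x_j-x)+\operatorname{span}(T_{\mathcal B}^jx-y)\to0,$$

which contradicts (17). ∎

We close with the comparison used in the introduction for unichain MDPs. The bound $\kappa\le1+D_*$ is in [9]. The averaging time $t_{\rm avg}$ of [8] has the following property: for every randomized stationary policy $\pi$, there is $t\le t_{\rm avg}$ such that the rows of $\bar P=\frac1t\sum_{i<t}P_\pi^i$ are within total variation distance $1/4$ of the stationary law.

Let $e=v-v^\star$. Each value $Tv(s)-Tv^\star(s)$ lies between $\min_aPe(s,a)$ and $\max_aPe(s,a)$. Hence $Tv-v=P_\pi e-e+g^\star$ for some such $\pi$, and

$$\operatorname{span}(e)\le\operatorname{span}(\bar Pe)+\operatorname{span}(e-\bar Pe)\le\tfrac12\operatorname{span}(e)+\tfrac t2\operatorname{span}(Tv-v).$$

This proves $\kappa\le t_{\rm avg}$.
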